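\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Qd}{Q^{\mathrm{det}}}
\newcommand{\Qr}{Q^{\mathrm{ran}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Tight Query Bounds for Continuous-type Bayesian Nash Equilibrium in Subnetwork Zero-sum Games}
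\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many cost evaluations are needed to approximate a continuous-type Bayesian Nash equilibrium (BNE) in subnetwork zero-sum games. We use the model of Zhang, Chen and Hong: types are scalar, their density is Lipschitz with positive marginals, and the cost is strongly convex--concave and Lipschitz in actions and types. No bound is imposed on the action dimension or on second derivatives. For mean-square error $\epsilon$, or for an $\epsilon$-BNE, the worst-case number of first-order queries is $\Theta(\epsilon^{-5/2})$ for deterministic algorithms and $\Theta(\epsilon^{-2})$ for randomized ones. For squared error $\epsilon$ uniformly over types, both numbers are squared, to $\Theta(\epsilon^{-5})$ and $\Theta(\epsilon^{-4})$. The lower bounds allow adaptive queries and free communication, and they hold for independent uniform types and Euclidean balls of dimension polynomial in $1/\epsilon$. We prove them in two steps. A hiding step conceals a bit in a family of convex functions that are all uniformly close to one another. An embedding step makes the two subnetworks aggregate many such bits and then magnify the result. The matching upper bounds come from a centrally coordinated algorithm on a fixed grid of types.

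\medskip\noindent\textbf{Keywords}: Bayesian game, subnetwork zero-sum game, equilibrium approximation, oracle complexity, lower bound
\end{abstract}

\section{Introduction}

When types are continuous, a Bayesian Nash equilibrium (BNE) is a tuple of functions, and any computation has to approximate it from finitely many evaluations of the costs. Several schemes are available. For example, \cite{GXZ,TX} used polynomial strategies, while \cite{HZ,BFO,ZCQ} discretized the types in finite-action games, auctions and aggregative games, respectively. Moreover, \cite{SX} gave conditions under which the best-response map is a contraction and can be iterated.

For zero-sum games between two subnetworks, Zhang, Chen and Hong \cite{ZCH} obtained explicit guarantees from strong convexity and Lipschitz continuity. With $N$ types on each side, their discretized equilibrium has mean-square error $O(1/N)$. They also gave a deterministic distributed algorithm, in which an update evaluates subgradients at all $N^2$ type pairs, and stated the rate $O(\ln T/\sqrt T)$. Even if the constant in this rate is treated as independent of $N$, these guarantees call for about $\epsilon^{-4}$ evaluations at accuracy $\epsilon$. It is natural to ask how much of this cost is necessary. Nearby types face nearly the same problem, so adaptive grids or warm starts might remove most of it. For linear integral equations and parametric integrals, multilevel methods do exploit such continuity \cite{Hei,HS}.

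However, the existing lower bounds do not answer this question. The closest one is due to Woodworth and Srebro \cite{WS}, who built on \cite{AS} and on the resisting oracles of \cite{NY}. They showed that a deterministic method needs $\Omega(n/\sqrt\epsilon)$ queries to minimize an average of $n$ Lipschitz, strongly convex functions. Related bounds for finite-sum minimax problems and monotone inclusions appear in \cite{HXZ,Zhou}. In those models the components need not be close in value. In a Bayesian game, by contrast, the costs of types at distance $\epsilon$ differ by $O(\epsilon)$ at every action. We know of no earlier tight query bound for the class of games in \cite{ZCH}.

We therefore study the worst-case query complexity of this class, with the action dimension unrestricted. Our contributions are the following.

(1) For mean-square error $\epsilon$, and for an $\epsilon$-BNE, deterministic algorithms need $\Omega(\epsilon^{-5/2})$ queries and randomized algorithms need $\Omega(\epsilon^{-2})$. The main new device places the chain of \cite{AS,WS} along a hidden path in a public tree, which makes all components uniformly close and keeps the problem hard. We also show that no choice of grid improves the $O(1/N)$ error of \cite{ZCH}.

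(2) For squared error $\epsilon$ uniformly over types, the bounds rise to $\Omega(\epsilon^{-5})$ and $\Omega(\epsilon^{-4})$. The mechanism is strategic: rare types of one subnetwork can react by $\sqrt\epsilon$ to a shift of size $\epsilon$ in the mean action of the other.

(3) We give an algorithm that attains all these bounds up to constant factors. It is centrally coordinated, and we make no claim about its communication cost.

Section~\ref{s:pre} collects preliminaries, and Section~\ref{s:prob} states the problem. Section~\ref{s:out} outlines the construction and gives the main result, while Section~\ref{s:tech} develops its two steps. Section~\ref{s:alg} presents the matching algorithm. Section~\ref{s:ana} proves the theorems, and Section~\ref{s:con} concludes. The supporting results are proved in the appendices.

\section{Preliminaries}\label{s:pre}

This section fixes notation and recalls the facts that we use.

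\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm, $\boldsymbol B(u,r)$ for the closed ball with center $u$ and radius $r$, $\Pi_K$ for the projection onto a closed convex set $K$, and $a_+=\max\{a,0\}$. The oscillation of a function is its supremum minus its infimum. Two functions have the same \emph{germ} at a point if they agree near that point. The signs $\pm$ are identified with $\pm1$.

\subsection{Convex analysis}
If $x^*$ minimizes a $\mu$-strongly convex function $g$ over a convex set, then $g(x)\ge g(x^*)+\frac\mu2|x-x^*|^2$ on that set. A continuous convex--concave function on a product of nonempty, bounded, closed, convex subsets of Hilbert spaces has a saddle point \cite[Ch.~VI]{ET}. If $x^+=\Pi_K(x^0-hg)$ and $x\in K$, then
\begin{align}
2h\langle g,x^0-x\rangle&\le|x^0-x|^2-|x^+-x|^2+h^2|g|^2,\label{e:explicit}\\
2h\langle g,x^+-x\rangle&\le|x^0-x|^2-|x^+-x|^2-|x^+-x^0|^2.\label{e:implicit}
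\end{align}

\subsection{Bayesian game}
Subnetworks $\Xi_1$ and $\Xi_2$ have action sets $\X\subseteq\R^{m_1}$ and $\Y\subseteq\R^{m_2}$. Their types $\theta=(\theta_1,\theta_2)\in[0,1]^2$ have density $p$, with marginals $p_1,p_2$. The cost of $\Xi_1$ is $f(x,y,\theta)$ and that of $\Xi_2$ is $-f(x,y,\theta)$. Each of these is the average of the local costs held by the agents of the subnetwork. A strategy pair $\sigma=(\sigma_1,\sigma_2)$ consists of measurable maps $\sigma_1:[0,1]\to\X$ and $\sigma_2:[0,1]\to\Y$. Put
\[
U(\sigma_1,\sigma_2)=\int f(\sigma_1(\theta_1),\sigma_2(\theta_2),\theta)\,p(\theta)\,d\theta,
\qquad
\Delta(\sigma,\sigma')=U(\sigma_1,\sigma_2')-U(\sigma_1',\sigma_2),
\]
\[
\|\sigma\|_\HH^2=\sum_{l=1}^2\int_0^1|\sigma_l(\theta_l)|^2p_l(\theta_l)\,d\theta_l,
\qquad
\|\sigma\|_\infty=\max_l\operatorname*{ess\,sup}_{\theta_l}|\sigma_l(\theta_l)|.
\]
A BNE is a pair in which almost every type minimizes its conditional expected cost against the other strategy. An $\epsilon$-BNE is a pair in which neither subnetwork can lower its overall expected cost by more than $\epsilon$.

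\section{Query complexity of subnetwork zero-sum games}\label{s:prob}

In this section, we define the quantity to be bounded and explain why the known constructions do not apply.

\subsection{Problem formulation}
Fix $\mu,L>0$ and $p_0\in(0,1]$. Throughout, $c$, $C$ and all implied constants are positive and depend only on these three numbers. The following conditions are those that \cite[Assumption~1]{ZCH} places on the global cost and the density, with the constants made explicit.

\begin{assumption}\label{a:game}\leavevmode
\begin{enumerate}
\item[(i)] $\X$ and $\Y$ are nonempty, compact and convex.
\item[(ii)] $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.
\item[(iii)] $f$ is $L$-Lipschitz in each of $x,y,\theta_1,\theta_2$.
\item[(iv)] $p$ is $L$-Lipschitz in each type, and $p_1,p_2\ge p_0$.
\item[(v)] $f$ is continuously differentiable in $x$ and in $y$.
\end{enumerate}
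\end{assumption}

Gradients are taken within the affine hulls of the action sets, so their norms are at most $L$. Applying (ii) and (iii) at the midpoint of a segment shows that $\X$ and $\Y$ have diameter at most $4L/\mu$. Also $p\le1+2L$. Adding a constant to $f$ changes neither its gradients nor the game, so in upper estimates we may assume $|f|\le C$. The next lemma is proved in Appendix~\ref{p:basic}.

\begin{lemma}\label{l:basic}
Under Assumption~\ref{a:game}{\rm(i)--(iv)}, the following hold.
\begin{enumerate}
\item[\rm(a)] There is a BNE $\sigma^*$, unique up to null sets, and $\Delta(\sigma,\sigma^*)\ge\frac\mu2\|\sigma-\sigma^*\|_\HH^2$ for all $\sigma$.
\item[\rm(b)] If $f'$ is another such cost with BNE $\sigma'$ and $|f-f'|\le\delta$, then $\|\sigma'-\sigma^*\|_\HH^2\le2\delta/\mu$.
\item[\rm(c)] Let $0<\epsilon\le1$ and $\|\sigma-\sigma^*\|_\HH^2\le\epsilon^2$. Averaging $\sigma$ over each of $\lceil1/\epsilon\rceil$ equal intervals gives a pair $\bar\sigma$ with $\|\bar\sigma-\sigma^*\|_\infty^2\le C\epsilon$.
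\end{enumerate}
\end{lemma}

We use three error measures:
\[
\err_\gap(\sigma)=\sup_{\sigma'}\Delta(\sigma,\sigma'),\qquad
\err_\HH(\sigma)=\|\sigma-\sigma^*\|_\HH^2,\qquad
\err_\infty(\sigma)=\|\sigma-\sigma^*\|_\infty^2.
\]
The second is the one in \cite[Theorem~1]{ZCH}. A pair with $\err_\gap\le\epsilon$ is an $\epsilon$-BNE, and an $\epsilon$-BNE has $\err_\gap\le2\epsilon$. By Lemma~\ref{l:basic}(a),
\begin{equation}\label{e:compare}
\err_\HH\le(2/\mu)\,\err_\gap .
\end{equation}

\begin{definition}
An algorithm knows $\X,\Y,p$ and the constants. A \emph{query} at $(x,y,\theta)\in\X\times\Y\times[0,1]^2$ returns $f$, $\nabla_xf$ and $\nabla_yf$ at that point. Queries may be adaptive, computation is free, and the output is any strategy pair. For $\bullet\in\{\gap,\HH,\infty\}$, let $\Qd_\bullet(\epsilon)$ be the least query budget with which a deterministic algorithm attains $\err_\bullet\le\epsilon$ on every game satisfying Assumption~\ref{a:game}, in all dimensions $m_1,m_2$. Define $\Qr_\bullet(\epsilon)$ likewise for randomized algorithms that succeed on each game with probability at least $2/3$.
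\end{definition}

\begin{problem}
Find the orders of $\Qd_\bullet(\epsilon)$ and $\Qr_\bullet(\epsilon)$ as $\epsilon\to0$.
\end{problem}

\begin{remark}
Give every agent of $\Xi_1$ the cost $f$ and every agent of $\Xi_2$ the cost $-f$. This is an instance of the model of \cite{ZCH}, and one machine can simulate any distributed algorithm on it. Thus our lower bounds apply to the total number of local evaluations, for every network and every compression rule. Conversely, the two gradients in a query can be assembled from one local subgradient per agent.
\end{remark}

\subsection{Challenges in proving lower bounds}
Cutting both type intervals into $n\asymp1/\epsilon$ pieces gives $n$ finite-sum problems with $n$ components each. If each needed $n/\sqrt\epsilon$ queries, as in \cite{WS}, we would get $\epsilon^{-5/2}$. But Assumption~\ref{a:game}(iii) forces adjacent components to differ by $O(\epsilon)$, and the components in \cite{WS} differ by order $\sqrt\epsilon$ already at the scale of the solution. We need a hard family in which every function is known in advance to within $O(\epsilon)$.

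The uniform error poses a second difficulty. A single type observes the other subnetwork only through an average. It is therefore not enough that the opposing strategy be hard to learn as a whole. One average of it must be equally hard, even for randomized algorithms.

\section{Outline of the lower bound}\label{s:out}

Let $k$ be a sufficiently large even integer, and set
\[
n=k^2,\qquad\rho=1/k,\qquad\kappa=\lfloor n/100\rfloor .
\]
We divide the type square into $n\times n$ cells and place a convex function in each.

In the \emph{hiding step}, the $n$ functions in row $i$ encode a sign $b_i$. Reading it takes order $k^2$ randomized queries in one encoding and order $k^3$ deterministic queries in another. The vector $b$ in turn encodes a sign $\beta$, about which any $\kappa$ entries of $b$ give no information.

In the \emph{embedding step}, we turn this array into a game. At equilibrium, the types of $\Xi_1$ in row $i$ compute $b_i$. Subnetwork $\Xi_2$ then computes $\beta$ and moves by order $\rho$ accordingly. Finally, the types $\theta_1\in[0,\rho]$ respond with a move of order $\sqrt\rho$. Hence $\beta$ can be read from any output whose mean-square error is a small multiple of $k^{-2}$, or whose squared uniform error is a small multiple of $k^{-1}$.

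This leads to the main result, which we prove in Section~\ref{s:ana}.

\begin{theorem}\label{t:lower}
For all sufficiently small $\epsilon$,
\[
\Qd_\gap(\epsilon),\ \Qd_\HH(\epsilon)\ge c\,\epsilon^{-5/2},\qquad \Qd_\infty(\epsilon)\ge c\,\epsilon^{-5},
\]
\[
\Qr_\gap(\epsilon),\ \Qr_\HH(\epsilon)\ge c\,\epsilon^{-2},\qquad \Qr_\infty(\epsilon)\ge c\,\epsilon^{-4}.
\]
These bounds hold on games in which $p\equiv1$, $f$ is infinitely differentiable, and the action sets are Euclidean balls of a fixed radius and of dimension polynomial in $1/\epsilon$. They remain true if a query returns the germ of $f$ in all variables.
\end{theorem}

The second derivatives of the hard costs are not bounded uniformly in $\epsilon$. The germ is the strongest local oracle \cite{BGP}, so higher derivatives and derivatives in the types do not help. The construction also limits discretization itself.

\begin{corollary}\label{c:grid}
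Consider any rule, possibly adaptive and randomized, that is given the entire function $f(\cdot,\cdot,\theta)$ at no more than $N^2$ type pairs $\theta$ of its choice. There is a game satisfying Assumption~\ref{a:game}, with $m_1,m_2=O(N)$, on which its output has $\err_\HH\ge c/N$ with probability at least $1/2$. The same holds for the event $\err_\infty\ge c/\sqrt N$.
\end{corollary}

Thus the bound $O(1/N)$ of \cite[Lemma~4]{ZCH} is the best possible dimension-free bound. By Lemma~\ref{l:basic}(c), local averaging of that discretized equilibrium attains the second order, $1/\sqrt N$, as well.

\section{Technical details of the construction}\label{s:tech}

We now describe the two steps.

\subsection{Hiding step}
We use a code of large dual distance, a familiar source of lower bounds in property testing \cite{BHR}. The following standard fact is proved in Appendix~\ref{p:code}.

\begin{lemma}\label{l:code}
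For large $n$ there are nonempty sets $\CC^+,\CC^-\subseteq\{\pm1\}^n$ such that
\begin{enumerate}
\item[\rm(a)] for a uniform element of either set, any $\kappa$ coordinates are independent uniform signs;
\item[\rm(b)] $\langle b,b'\rangle\le n/2$ for all $b\in\CC^-$ and $b'\in\CC^+$.
\end{enumerate}
\end{lemma}

Write $t(u)$ for the first coordinate of a vector $u$, and let $\eta_0=2^{-11}$.

\begin{definition}\label{d:row}
A \emph{body} is a compact convex set $K\subseteq\R^m$ with $0\in K$ on which $|u|^2\le2$ and $0\le t(u)\le1$. A function $\Phi:K\to\R$ with $\Phi(0)=0$ has, with tolerance $\eta$,
\begin{itemize}
\item \emph{sign $+$} if $\Phi\ge-\eta$ on $K$ and $\Phi(u^\circ)\le\eta$ for some $u^\circ\in K$ with $t(u^\circ)=1$;
\item \emph{sign $-$} if $\Phi\ge t/2-\eta$ on $K$.
\end{itemize}
A \emph{row} over $K$ is a tuple of convex, $3k$-Lipschitz functions $\varphi_1,\dots,\varphi_n:\R^m\to\R$ with $\varphi_j(0)=0$ and $0\le\varphi_j\le2$ on $K$. It has sign $b$ if $\frac1n\sum_j\varphi_j$ has sign $b$ with tolerance $\eta_0$.
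\end{definition}

\paragraph{Code rows.}
Consider the body
\[
K_{\rm c}=\conv\big(\{0\}\cup\{(1,b/k):b\in\CC^+\}\big)\subseteq\R^{1+n}.
\]
For $v=(v_0,\dots,v_n)$, put $c_j(v)=kv_j$, so that $|c_j|\le t$ on $K_{\rm c}$. For $s\in\{\pm1\}^n$, the linear functions $t-s_jc_j$ form a row, the \emph{code row} of $s$. Their average is
\begin{equation}\label{e:Psi}
\Psi_s=t-\frac1n\sum_js_jc_j .
\end{equation}
If $s\in\CC^+$, then $\Psi_s\ge0$ on $K_{\rm c}$ and $\Psi_s(1,s/k)=0$. If $s\in\CC^-$, then $\Psi_s\ge t/2$ at the vertices by Lemma~\ref{l:code}(b), and hence on $K_{\rm c}$. So for $s\in\CC^\beta$, the function $\Psi_s$ has sign $\beta$ with tolerance $0$.

\paragraph{Tree rows.}
Let $\gamma=\eta_0/k$, and take a prime $q>8k^6/\gamma^2$ with $q=O(k^8)$. For a word $\pi\in\mathbb F_q^r$ with $1\le r\le k$, let $\omega(\pi)\in\R^{\mathbb F_q\times\mathbb F_q}$ be $q^{-1/2}$ times the indicator of the graph of the polynomial
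\[
\xi\mapsto\pi_1\xi^{r-1}+\dots+\pi_{r-1}\xi+\pi_r .
\]
These graphs are the designs of \cite{NW}. The vectors $\omega(\pi)$ have unit norm. Distinct words of length $r$ give an inner product in $[0,(r-1)/q]\subseteq[0,\gamma]$. Words that differ only in the last letter give orthogonal vectors.

For $\pi\in\mathbb F_q^k$, let $\pi|r$ be its prefix of length $r$, and define
\[
u(\pi)=\Big(1,\frac{\omega(\pi|1)}{\sqrt k},\dots,\frac{\omega(\pi|k)}{\sqrt k}\Big),\qquad
K_{\rm t}=\conv\big(\{0\}\cup\{u(\pi):\pi\in\mathbb F_q^k\}\big).
\]
Then $K_{\rm t}$ is a body in $\R^{1+kq^2}$. Given $\pi$, put, for $u=(t,u_1,\dots,u_k)$,
\[
a_0=t,\qquad a_r=\sqrt k\,\langle\omega(\pi|r),u_r\rangle\quad(1\le r\le k),\qquad a_{k+1}=0,
\]
and let $\ell_r=(a_{r-1}-a_r-\gamma)_+$ for $1\le r\le k+1$. For a sign $b$ and sets $J_1,\dots,J_k\subseteq\{1,\dots,n\}$, each of size at least $n/2$, define
\begin{equation}\label{e:tree}
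\varphi_j=\sum_{r\le k:\ j\in J_r}\ell_r+1_{\{b=-1\}}\,\ell_{k+1}.
\end{equation}

\begin{lemma}\label{l:tree}
The functions \eqref{e:tree} form a row of sign $b$ over $K_{\rm t}$.
\end{lemma}

The links $\ell_r$ and their assignment to components follow \cite{WS}. The tree is what keeps $\varphi_j$ bounded: any other path leaves $\pi$ only once, so at most one link is active at each vertex of $K_{\rm t}$. The next result shows that knowing the tree does not help to find the path. Both results are proved in Appendix~\ref{p:tree}.

\begin{proposition}\label{p:adv}
Let $r_0=\gamma/(4\sqrt k)$. Suppose that a request $(j,u)$ with $|u|\le k$ must be answered by the restriction of $\varphi_j$ to $\boldsymbol B(u,r_0)$. An adversary can answer any adaptive sequence of at most $k^3/2$ requests so that, for some $\pi,J_1,\dots,J_k$, all answers are correct for the row \eqref{e:tree} with either value of $b$.
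\end{proposition}

\subsection{Embedding step}
Fix a body $K$ and an array $(\varphi_{ij})_{i,j\le n}$ such that $(\varphi_{ij})_j$ is a row over $K$ for each $i$. Let $I_i=[(i-1)/n,i/n]$. Let $\chi_i$ equal $1$ on the middle half of $I_i$, vanish outside the middle three quarters, and be linear in between. Let $\psi_i$ be the symmetric tent of height $1$ whose base is the middle half of $I_i$. These functions are $8n$-Lipschitz, and $\int\psi_i=1/(4n)$.

We first define a game with $p\equiv1$ on the small action sets
\[
\X_0=\{x=(\rho u,\sqrt\rho\,\zeta):u\in K,\ 0\le\zeta\le1\},\qquad
\Y_0=\{y=\rho v:v\in K_{\rm c}\}.
\]
They lie in the unit balls. We use the coordinates $(u,\zeta)$ for points $x$ outside $\X_0$ too. With $A_1=2^{17}$, $A_2=12$ and $\tau=t(v)$, the cost is
\begin{equation}\label{e:core}
f^\circ=\tfrac12|x|^2-\tfrac12|y|^2+16A_1\rho^2\sum_{i,j}\chi_i(\theta_1)\psi_j(\theta_2)\varphi_{ij}(u)+P,
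\end{equation}
where
\begin{equation}\label{e:P}
P=-A_1\rho^2t(u)+A_2\rho^2\tau
-16A_2\rho^2\sum_i\psi_i(\theta_1)\big(\tau-(2t(u)-1)c_i(v)\big)
-(\rho-\theta_1)_+\zeta\tau .
\end{equation}
The function $P$ does not depend on the array. Its third term lets $\Xi_2$ test the row signs against the code, and its last term magnifies the outcome. We read that outcome from either of the numbers
\[
S_1(\sigma)=\frac1\rho\int_0^1[\sigma_2(\theta_2)]_{\rm first}\,d\theta_2,\qquad
S_2(\sigma)=\frac2{\rho^{3/2}}\int_0^\rho[\sigma_1(\theta_1)]_{\rm last}\,d\theta_1,
\]
where the subscripts select a coordinate. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:S}
\begin{aligned}
|S_1(\sigma)-S_1(\sigma')|&\le k\|\sigma-\sigma'\|_\HH,\\
|S_2(\sigma)-S_2(\sigma')|&\le\min\big\{2k\|\sigma-\sigma'\|_\HH,\ 2\sqrt k\,\|\sigma-\sigma'\|_\infty\big\}.
\end{aligned}
\end{equation}
We say that the array \emph{encodes} $\beta$ if row $i$ has sign $b_i$ for each $i$, and $b\in\CC^\beta$. The next lemma is proved in Appendix~\ref{p:core}.

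\begin{lemma}\label{l:core}
If the array encodes $\beta$, then the BNE $\sigma^\circ$ of $f^\circ$ on $\X_0\times\Y_0$ satisfies $S_1(\sigma^\circ)=S_2(\sigma^\circ)$, and this number is within $1/4$ of $(1+\beta)/2$.
\end{lemma}

It remains to pass to balls and to a smooth cost without revealing more of the array. This is done in Appendix~\ref{p:embed}.

\begin{proposition}\label{p:emb}
There is an absolute constant $L_0$ with the following property. Given $k$, a body $K\subseteq\R^m$ and $r_0>0$, one can assign to each array a $C^\infty$ cost $f$ on the unit balls of $\R^{m+1}$ and $\R^{n+1}$ such that
\begin{enumerate}
\item[\rm(a)] Assumption~\ref{a:game} holds with $p\equiv1$, $\mu=1$ and $L=L_0$;
\item[\rm(b)] for $\theta\in I_i\times I_j$ and $x=(\rho u,\sqrt\rho\,\zeta)$, the germ of $f$ at $(x,y,\theta)$ depends on the array only through the restriction of $\varphi_{ij}$ to $\boldsymbol B(u,r_0)$;
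\item[\rm(c)] if the array encodes $\beta$, then $\beta$ is the sign of $S_1(\sigma)-\frac12$ whenever $\err_\HH(\sigma)\le1/(100k^2)$, and it is the sign of $S_2(\sigma)-\frac12$ whenever $\err_\infty(\sigma)\le1/(400k)$.
\end{enumerate}
\end{proposition}

\section{Matching algorithm}\label{s:alg}

In this section, we show that Theorem~\ref{t:lower} cannot be strengthened. Consider any game satisfying Assumption~\ref{a:game}. Cut each type interval into $N$ equal parts. For a cell $e=(i,j)$, let $p_e$ be the mean of $p$ over the cell, and put
\[
g_e(x,y)=p_e\,f(x,y,i/N,j/N),\qquad F_e=(\nabla_xg_e,-\nabla_yg_e).
\]
Evaluating $F_e$ takes one query. For $w=(x,y)$ and $w'=(x',y')$ in $\X\times\Y$, strong convexity and concavity give
\begin{equation}\label{e:Gamma}
\Gamma_e(w,w'):=g_e(x,y')-g_e(x',y)+\tfrac12\mu p_e|w-w'|^2\le\langle F_e(w),w-w'\rangle .
\end{equation}
The function $\Gamma_e(\cdot,w')$ is convex. Fix a constant $M$, depending only on $\mu$ and $L$, that bounds both its Lipschitz constant and $|F_e|$.

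We identify $z=(x_1,\dots,x_N,y_1,\dots,y_N)\in\Z:=\X^N\times\Y^N$ with a pair of step strategies, and also with the array $z_e=(x_i,y_j)$. For arrays, put $\langle z,z'\rangle_N=N^{-2}\sum_e\langle z_e,z'_e\rangle$. For $z\in(\R^{m_1})^N\times(\R^{m_2})^N$, this gives
\[
\|z\|_N^2=\frac1N\Big(\sum_i|x_i|^2+\sum_j|y_j|^2\Big),\qquad \|z\|_\HH^2\ge p_0\|z\|_N^2 .
\]
Let $\nu=\mu p_0$. For $z,z'\in\Z$, define
\begin{gather*}
\Delta_N(z,z')=\frac1{N^2}\sum_{e=(i,j)}\big(g_e(x_i,y_j')-g_e(x_i',y_j)\big),\\
\Gamma(z,z')=\frac1{N^2}\sum_e\Gamma_e(z_e,z_e')=\Delta_N(z,z')+\frac\mu2\|z-z'\|_\HH^2 .
\end{gather*}

Algorithm~\ref{alg} is assembled from known ideas. Its deterministic stage combines incremental subgradient steps \cite{NB} with the extrapolation of \cite{CP}. As in communication sliding \cite{LLZ}, many subgradient steps are made per consensus step. Its randomized stage is stochastic approximation for saddle points \cite{NJLS}, and the stages are restarted as in \cite{HK}.

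\begin{algorithm}[ht]
\caption{BNE seeking on a grid with $N=4^J$ types per subnetwork}\label{alg}
\begin{algorithmic}
\STATE \textbf{Main loop}: Start from any point of $\Z$. For $T=1,2,4,\dots,2^J$, replace the current point $z^0$ by the output $\bar z$ of a stage. Use the same kind of stage throughout.
\STATE \textbf{Deterministic stage}: Set $\alpha=\nu T/8$, $h=1/(\alpha N)$, $\lambda^0=\lambda^{-1}=0$, and a working copy $w=z^0\in\Z$.
\FOR{$s=1,\dots,T$}
\STATE $z^s=\Pi_\Z\big(z^{s-1}+(2\lambda^{s-1}-\lambda^{s-2})/\alpha\big)$, where the projection is in $\|\cdot\|_N$.
\FOR{each cell $e=(i,j)$ in turn}
\STATE Let $w_e^s$ be the current pair of blocks $(x_i,y_j)$ of $w$.
\STATE $\lambda_e^s=\Pi_{\boldsymbol B(0,M)}\big(\lambda_e^{s-1}+\alpha(w_e^s-z_e^s)\big)$.
\STATE Overwrite these two blocks of $w$ by $\Pi_{\X\times\Y}\big(w_e^s-h(F_e(w_e^s)+\lambda_e^s)\big)$.
\ENDFOR
\ENDFOR
\STATE Output $\bar z=\frac1T\sum_{s=1}^Tz^s$.
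\STATE \textbf{Randomized stage}: Set $h=8/(\nu T^2)$. For $s=1,\dots,NT^2$, draw a uniform cell $e$, and obtain $z^s$ from $z^{s-1}$ by replacing the two blocks $z_e^{s-1}$ by $\Pi_{\X\times\Y}(z_e^{s-1}-hF_e(z_e^{s-1}))$. Output the average $\bar z$ of $z^0,\dots,z^{NT^2-1}$.
\end{algorithmic}
\end{algorithm}

Both stages obey the same estimate, proved in Appendix~\ref{p:stage}.

\begin{lemma}\label{l:stage}
For $1\le T\le N$ and any $z^0\in\Z$, the output of either stage satisfies
\[
\Gamma(\bar z,z')\le\frac\nu8\|z^0-z'\|_N^2+\delta\qquad\text{for all }z'\in\Z,
\]
where $\delta$ does not depend on $z'$ and $\E\delta\le20M^2/(\nu T^2)$. In the deterministic stage, $\delta$ is deterministic.
\end{lemma}

\begin{theorem}[Matching rates]\label{t:upper}
Under Assumption~\ref{a:game}, Algorithm~\ref{alg} with deterministic stages makes at most $2N^{5/2}$ queries and attains $\err_\gap\le C/N$. With randomized stages it makes at most $2N^2$ queries and attains $\E\,\err_\gap\le C/N$. Consequently, as $\epsilon\to0$, the query complexities are
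\[
\begin{array}{c|cc}
 &\err_\gap\text{ or }\err_\HH&\err_\infty\\\hline
\text{deterministic}&\Theta(\epsilon^{-5/2})&\Theta(\epsilon^{-5})\\
\text{randomized}&\Theta(\epsilon^{-2})&\Theta(\epsilon^{-4})
\end{array}
\]
\end{theorem}

In particular, consider deterministic methods that sweep an $N\times N$ grid with $N\asymp1/\epsilon$ and make $O(1)$ queries per cell in each sweep, as the method of \cite{ZCH} does. For mean-square error $\epsilon$, the optimal number of sweeps is $\Theta(\epsilon^{-1/2})$.

\section{Complexity analysis}\label{s:ana}

We now combine the preceding results.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We first bound the number of queries needed to find $\beta$ in the games of Proposition~\ref{p:emb}. Assign each query to a cell $I_i\times I_j$ that contains its type pair.

\emph{Deterministic algorithms.} Take $K=K_{\rm t}$ and $r_0=\gamma/(4\sqrt k)$. A query has $|x|\le1$, so $|u|\le k$. By Proposition~\ref{p:emb}(b), a query in cell $(i,j)$ can be answered from the request $(j,u)$ to row $i$. Run a separate copy of the adversary of Proposition~\ref{p:adv} in each row. When a row receives its $(k^3/2+1)$st request, \emph{close} it: fix a tree row of sign $+$ that agrees with the earlier answers, and answer truthfully from then on.

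Suppose that the algorithm makes at most $\kappa k^3/2$ queries. Then at most $\kappa$ rows are closed. By Lemma~\ref{l:code}(a), each of $\CC^+$ and $\CC^-$ contains a vector equal to $+1$ on all closed rows. Every other row can be completed with either sign. Hence two arrays, one encoding $+$ and the other $-$, agree with all the answers, and the algorithm gives the same output on both. Finding $\beta$ therefore takes more than $\kappa k^3/2=\Omega(k^5)$ queries.

\emph{Randomized algorithms.} Take $K=K_{\rm c}$ and $r_0=1$. Draw $\beta$ uniformly, then $b$ uniformly from $\CC^\beta$, and then, independently for each $i$, a vector $s_i$ uniformly from $\CC^{b_i}$. Let row $i$ be the code row of $s_i$. This array encodes $\beta$, and the answer to any query in cell $(i,j)$ is determined by the single sign $s_{ij}$.

Fix a set $E$ of at most $\kappa^2$ cells. Call a row heavy if it contains more than $\kappa$ cells of $E$. Given $b$, the rows are independent, and by Lemma~\ref{l:code}(a) the entries of $s|_E$ in a row that is not heavy are uniform. So the conditional law of $s|_E$ depends only on the entries $b_i$ of the heavy rows. There are at most $\kappa$ heavy rows, so these entries are independent and uniform for either $\beta$. Thus the law of $s|_E$ does not depend on $\beta$.

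Once its random seed is fixed, an algorithm with at most $\kappa^2$ queries is a decision tree on the entries of $s$. Reaching a given leaf is an event that prescribes $s|_E$ for a fixed set $E$ of this size. The leaf is therefore independent of $\beta$, and any guess of $\beta$ is correct with probability exactly $1/2$. Success probability $2/3$ requires more than $\kappa^2=\Omega(k^4)$ queries.

\emph{Choice of parameters.} Let $R=\min\{1,L/(\mu L_0)\}$, and replace $f$ by $\mu R^2f(x/R,y/R,\theta)$ on the balls of radius $R$. This game satisfies Assumption~\ref{a:game} with the given $\mu,L,p_0$, and $\err_\HH$ and $\err_\infty$ are multiplied by $R^2$. For $\err_\HH$, take the largest even $k$ with $\epsilon\le R^2/(100k^2)$. For $\err_\infty$, take the largest even $k$ with $\epsilon\le R^2/(400k)$. By Proposition~\ref{p:emb}(c), an output of error at most $\epsilon$ reveals $\beta$. Substituting $k\asymp\epsilon^{-1/2}$ and $k\asymp\epsilon^{-1}$ into $k^5$ and $k^4$ gives the stated bounds. Those for $\err_\gap$ follow from \eqref{e:compare}. The dimensions are $O(k^{17})$ in the deterministic case and $O(k^2)$ in the randomized case.
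\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:grid}]
In the randomized construction, $s_{ij}$ determines the entire function $f(\cdot,\cdot,\theta)$ for $\theta\in I_i\times I_j$. Choose $k$ with $\kappa\ge N$ and $k^2=O(N)$. Each of the two guesses in Proposition~\ref{p:emb}(c) is then wrong with probability $1/2$ on the random game. So each is wrong with probability at least $1/2$ on some fixed game. After rescaling, a wrong guess implies $\err_\HH>R^2/(100k^2)$ or $\err_\infty>R^2/(400k)$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
We begin with a discretization estimate, which is essentially \cite[Lemma~4(a)]{ZCH}. On cell $e$ we have $|f(x,y,\theta)p(\theta)-g_e(x,y)|\le C/N$. Given any pair $\sigma'$, let $z'\in\Z$ consist of its averages over the $N$ intervals. Jensen's inequality gives $\Delta(z,\sigma')\le\Delta_N(z,z')+C/N$ for $z\in\Z$. Hence
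\begin{equation}\label{e:disc}
\err_\gap(z)\le\max_{z'\in\Z}\Delta_N(z,z')+C/N .
\end{equation}

Let $z^*$ be the saddle point of $N^{-2}\sum_eg_e(z_e)$ on $\Z$. Strong convexity and concavity give $\Delta_N(z,z^*)\ge\frac\mu2\|z-z^*\|_\HH^2$, so $\Gamma(z,z^*)\ge\nu\|z-z^*\|_N^2$. Let $z_{(j)}$ be the output of the stage with $T=2^j$, let $z_{(-1)}$ be the starting point, and put $V_j=\E\|z_{(j)}-z^*\|_N^2$. Lemma~\ref{l:stage} with $z'=z^*$ yields
\[
V_j\le V_{j-1}/8+C4^{-j}.
\]
Since $V_{-1}\le C$, the sequence $4^jV_j$ is bounded by a constant.

For the last stage and any $z'\in\Z$, Lemma~\ref{l:stage} gives
\[
\Delta_N(z_{(J)},z')\le\frac\nu8\|z_{(J-1)}-z'\|_N^2-\frac\nu2\|z_{(J)}-z'\|_N^2+\delta
\le\frac\nu4\|z_{(J-1)}-z_{(J)}\|_N^2+\delta .
\]
The right side does not depend on $z'$ and has expectation at most $C4^{-J}=C/N$. By \eqref{e:disc}, $\E\,\err_\gap(z_{(J)})\le C/N$. The numbers of queries are $N^2\sum_{j\le J}2^j\le2N^{5/2}$ and $N\sum_{j\le J}4^j\le2N^2$.

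Taking $N\asymp1/\epsilon$ gives the upper bounds for $\err_\gap$ and, by \eqref{e:compare}, for $\err_\HH$. Taking $N\asymp1/\epsilon^2$ and applying Lemma~\ref{l:basic}(c) gives those for $\err_\infty$. In the randomized case, Markov's inequality supplies the success probability $2/3$. The lower bounds are Theorem~\ref{t:lower}.
\end{proof}

\section{Conclusion}\label{s:con}

We found the dimension-free query complexity of continuous-type BNE seeking in the Lipschitz, strongly convex--concave model of \cite{ZCH}. The discretization error proved there is optimal. The total work can be reduced to order $\epsilon^{-5/2}$ deterministically and $\epsilon^{-2}$ with randomization, and no further. Uniform accuracy over types squares both numbers. Our hard games use growing dimension and growing second derivatives, so the complexity under a fixed bound on either is not settled here.

\appendix

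\section{Proof of Lemma~\ref{l:basic}}\label{p:basic}
For any $\sigma_2$, the function $x\mapsto\int f(x,\sigma_2(\theta_2),\theta)p(\theta)\,d\theta_2$ is $\mu p_0$-strongly convex, and its value at each $x$ is $C$-Lipschitz in $\theta_1$. Let $x(\theta_1)$ be its minimizer. Adding the quadratic growth inequalities at $\theta_1$ and $\theta_1'$ gives
\begin{equation}\label{e:holder}
\mu p_0|x(\theta_1)-x(\theta_1')|^2\le2C|\theta_1-\theta_1'| .
\end{equation}
In particular $x(\cdot)$ is a strategy, and $\sigma_1$ minimizes $U(\cdot,\sigma_2)$ exactly when it equals $x(\cdot)$ almost everywhere. The same holds for $\Xi_2$. So the BNE are the saddle points of $U$.

(a) The functional $U$ is continuous and $\mu$-strongly convex--concave on a product of bounded, closed, convex subsets of weighted $L^2$ spaces. It therefore has a saddle point. Adding the two quadratic growth inequalities gives the stated inequality, which implies uniqueness.

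(b) Let $\Delta'$ correspond to $f'$. By (a) and the antisymmetry of $\Delta'$,
\[
\mu\|\sigma'-\sigma^*\|_\HH^2\le\Delta(\sigma',\sigma^*)+\Delta'(\sigma^*,\sigma')=(\Delta-\Delta')(\sigma',\sigma^*)\le2\delta .
\]

(c) Each interval has length between $\epsilon/2$ and $\epsilon$. By Jensen's inequality, the average of $\sigma_l-\sigma_l^*$ over it has squared norm at most $2\epsilon/p_0$. By \eqref{e:holder}, $\sigma_l^*$ is within $C\sqrt\epsilon$ of its own average almost everywhere on the interval. The triangle inequality finishes the proof.\qed

\section{Proof of Lemma~\ref{l:code}}\label{p:code}
Let $d=\lfloor n/10\rfloor$, and draw $G\in\mathbb F_2^{n\times d}$ uniformly. A given nonempty set of rows sums to zero with probability $2^{-d}$. The binary entropy of $1/100$ is below $0.09$, so there are at most $2^{0.09n}$ sets of at most $\kappa$ rows. For large $n$ we can thus fix $G$ so that any $\kappa$ rows are linearly independent. The multiplicative group $\CC^+=\{(-1)^{G\xi}:\xi\in\mathbb F_2^d\}$ then satisfies (a).

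For a uniform $w\in\{\pm1\}^n$ and a fixed $b'\in\CC^+$, Hoeffding's inequality gives $\Pr(\langle w,b'\rangle>n/2)\le e^{-n/8}$. Since $2^de^{-n/8}<1$, some $w$ has $\langle w,b'\rangle\le n/2$ for all $b'\in\CC^+$. Let $\CC^-$ be the coset $w\,\CC^+$ under coordinatewise multiplication. It inherits (a), and (b) holds because $\CC^+$ is a group.\qed

\section{Proofs of Lemma~\ref{l:tree} and Proposition~\ref{p:adv}}\label{p:tree}

\begin{proof}[Proof of Lemma~\ref{l:tree}]
Each $\varphi_j$ is convex and nonnegative, and it vanishes at $0$. Each $a_r$ occurs in at most two links, so
\[
|\varphi_j(u)-\varphi_j(u')|\le|t-t'|+2\sqrt k\sum_{r=1}^k|u_r-u_r'|\le(1+2k)|u-u'|\le3k|u-u'| .
\]
Consider a vertex $u(\pi')$, and let $r^*\in\{0,\dots,k\}$ be the length of the longest common prefix of $\pi$ and $\pi'$. At this vertex, $a_r=1$ for $r\le r^*$ and $0\le a_r\le\gamma$ for $r>r^*$. Hence all links vanish except possibly $\ell_{r^*+1}$, which is at most $1$. By convexity, $\varphi_j\le1$ on $K_{\rm t}$.

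If $b=+1$, every $\varphi_j$ vanishes at $u(\pi)$, so the row has sign $+$. If $b=-1$, every link occurs in at least half of the functions. Then
\[
\frac1n\sum_j\varphi_j\ge\frac12\sum_{r=1}^{k+1}(a_{r-1}-a_r-\gamma)=\frac{t-(k+1)\gamma}2\ge\frac t2-\eta_0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:adv}]
Split the requests into $k$ phases of $n/2$ requests each, adding dummy requests at the end if necessary. At the start of phase $r$, the letters $\pi_1,\dots,\pi_{r-1}$ and the sets $J_1,\dots,J_{r-1}$ have been fixed. During the phase, answer $(j,u)$ by the restriction of
\begin{equation}\label{e:answer}
\sum_{r'<r:\ j\in J_{r'}}\ell_{r'},
\end{equation}
which is already defined. At the end of the phase, let $J_r$ be the set of indices $j$ not requested during it. Then $|J_r|\ge n/2$. Next choose $\pi_r$ so that $|a_r(u)|\le\gamma/4$ at every point $u$ requested so far.

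Such a letter exists. The $q$ candidates for $\omega(\pi|r)$ are orthonormal, so for each requested $u$ the sum of $a_r(u)^2$ over the candidates is at most $k|u|^2\le k^3$. Each request therefore excludes at most $16k^3/\gamma^2$ letters. All requests together exclude at most $8k^6/\gamma^2<q$.

Now take a request $(j,u)$ from phase $r$, and consider the final row. The link $\ell_r$ is absent from $\varphi_j$ because $j\notin J_r$. For every $r'\ge r$ we have $|a_{r'}(u)|\le\gamma/4$, and $a_{r'}$ is $\sqrt k$-Lipschitz. So $|a_{r'}|\le\gamma/2$ on $\boldsymbol B(u,r_0)$, and $\ell_{r+1},\dots,\ell_{k+1}$ vanish on this ball. Thus $\varphi_j$ equals \eqref{e:answer} there, for either value of $b$.
\end{proof}

\section{Proof of Lemma~\ref{l:core}}\label{p:core}
We use the following observation twice. Let $\Phi$ have sign $b$ with tolerance $\eta$ on a body, let $W$ have oscillation at most $B$ there, and let $u^*$ minimize $A(4\Phi-t)+W$, where $A>0$. Then
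\begin{equation}\label{e:switch}
\big|t(u^*)-\tfrac{1+b}2\big|\le8\eta+B/A .
\end{equation}
Indeed, for $b=+1$, comparison with $u^\circ$ gives $-4\eta-t(u^*)\le4\eta-1+B/A$. For $b=-1$, comparison with $0$ gives $t(u^*)-4\eta\le B/A$.

The cost $f^\circ$ is Lipschitz, and $P$ is affine in each action separately. So $f^\circ$ is $1$-strongly convex--concave, and Lemma~\ref{l:basic} applies. Write its BNE as $u(\theta_1)$, $\zeta(\theta_1)$, $v(\theta_2)$. The statements below hold for almost every type.

\emph{The types of $\Xi_1$ compute the row signs.} The conditional cost of $\Xi_1$ separates in $u$ and $\zeta$. Let $\theta_1$ lie in the middle half of $I_i$, and put $\Phi_i=\frac1n\sum_j\varphi_{ij}$. After division by $\rho^2$, the part that depends on $u$ is
\[
A_1\big(4\Phi_i(u)-t(u)\big)+\tfrac12|u|^2+32A_2\,\psi_i(\theta_1)\,t(u)\int_0^1c_i(v(\theta_2))\,d\theta_2 .
\]
The last two terms have oscillation at most $1+32A_2=385\le2^{-8}A_1$. Since $8\eta_0=2^{-8}$, \eqref{e:switch} gives $|2t(u(\theta_1))-1-b_i|\le2^{-6}$. Consequently,
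\[
\tilde b_i:=4n\int\psi_i(\theta_1)\big(2t(u(\theta_1))-1\big)\,d\theta_1
\qquad\text{satisfies}\qquad|\tilde b_i-b_i|\le2^{-6}.
\]

\emph{Subnetwork $\Xi_2$ computes $\beta$.} Put $\Phi=t-\frac1n\sum_i\tilde b_ic_i$ on $K_{\rm c}$. After division by $\rho^2$, the part of the conditional cost of $\Xi_2$ that depends on $v$ is
\[
A_2\big(4\Phi(v)-t(v)\big)+\tfrac12|v|^2+\frac{t(v)}{\rho^2}\int_0^\rho(\rho-\theta_1)\zeta(\theta_1)\,d\theta_1 .
\]
This does not involve $\theta_2$, so $t(v(\theta_2))$ is a constant $\tau^\circ$. The function $\Phi$ is within $2^{-6}$ of the function $\Psi_b$ in \eqref{e:Psi}. It therefore has sign $\beta$ with tolerance $2^{-6}$. The last two terms have oscillation at most $3/2=A_2/8$. By \eqref{e:switch}, $|\tau^\circ-(1+\beta)/2|\le1/4$. Clearly $S_1(\sigma^\circ)=\tau^\circ$.

\emph{The rare types magnify the result.} The coordinate $\zeta(\theta_1)$ minimizes $\frac12\rho\zeta^2-(\rho-\theta_1)_+\tau^\circ\zeta$ over $[0,1]$. Hence $\zeta(\theta_1)=(1-\theta_1/\rho)_+\tau^\circ$, and $S_2(\sigma^\circ)=\frac2\rho\int_0^\rho\zeta(\theta_1)\,d\theta_1=\tau^\circ$.\qed

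\section{Proof of Proposition~\ref{p:emb}}\label{p:embed}

\emph{Extending $P$.} On $\X_0\times\Y_0$, the quantities $t(u),\zeta,\tau,c_i(v)$ are bounded by $1$ in absolute value. As functions of $x$ or $y$, they have Lipschitz constants $\rho^{-1},\rho^{-1/2},\rho^{-1},\rho^{-2}$, respectively. The functions $\psi_i$ have disjoint supports and are $8\rho^{-2}$-Lipschitz, and $(\rho-\theta_1)_+\le\rho$. By \eqref{e:P}, $P$ is therefore $\Lambda$-Lipschitz in each variable on $\X_0\times\Y_0\times[0,1]^2$, for an absolute constant $\Lambda$. For arbitrary $x,y$, define
\[
\tilde P(x,y,\theta)=\min_{x'\in\X_0}\max_{y'\in\Y_0}\big[P(x',y',\theta)+\Lambda|x-x'|-\Lambda|y-y'|\big].
\]
This function is $\Lambda$-Lipschitz in each variable and equals $P$ on $\X_0\times\Y_0$. The inner maximum is jointly convex in $(x,x')$, so $\tilde P$ is convex in $x$. The minimum and the maximum can be exchanged by the minimax theorem, so $\tilde P$ is also concave in $y$. It does not depend on the array.

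\emph{Extending the array.} The function $\hat\varphi_{ij}(x)=\rho^2\varphi_{ij}(u)$ is convex and $3$-Lipschitz, and it lies in $[0,2\rho^2]$ on $\X_0$. Put $D(x)=3\dist(x,\X_0)$ and
\[
H(x,\theta)=D(x)+\sum_{i,j}\chi_i(\theta_1)\psi_j(\theta_2)\big(\hat\varphi_{ij}(x)-D(x)\big)_+ .
\]
For each $\theta$, this is a convex combination of $D$ and one function $\max\{D,\hat\varphi_{ij}\}$. So it is convex and $3$-Lipschitz in $x$. Moreover, $(\hat\varphi_{ij}-D)_+\le2\rho^2=2/n$ everywhere, so $H$ is $16$-Lipschitz in each type. On $\X_0$ it equals $\sum_{i,j}\chi_i\psi_j\hat\varphi_{ij}$. Now set
\[
f^1=\tfrac12|x|^2-\tfrac12|y|^2+16A_1H+\tilde P+(1+48A_1+\Lambda)\big(\dist(x,\X_0)-\dist(y,\Y_0)\big).
\]
This cost is $1$-strongly convex--concave and equals $f^\circ$ on $\X_0\times\Y_0$. On the unit balls, the coefficient of the last term bounds the Lipschitz constant of the sum of the other terms in each action. Hence projecting its action onto $\X_0$ or $\Y_0$ never hurts a subnetwork. It follows that $\sigma^\circ$ is also the BNE of $f^1$ on the unit balls.

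\emph{Smoothing.} Extend $f^1$ to $\theta\in\R^2$ by projecting each type onto $[0,1]$. For $|x|,|y|\le2$, it is $L_0$-Lipschitz in each variable, for an absolute constant $L_0$. Choose $\delta>0$, independently of the array, with
\[
2\delta<\frac1{8n},\qquad2k\delta\le r_0,\qquad2k\sqrt{8L_0\delta}\le\frac18 .
\]
Let $f$ be the convolution of $f^1$, in all variables, with a fixed $C^\infty$ probability density supported in $\boldsymbol B(0,\delta)$. Convolution preserves strong convexity, strong concavity and the Lipschitz bounds. This proves (a).

The germ of $f$ at $(x,y,\theta)$ is determined by $f^1$ on the ball of radius $2\delta$ around that point. If $\theta\in I_i\times I_j$, then $\chi_i\psi_j$ is the only weight in $H$ that can be nonzero on this ball. The coordinate $u$ moves by at most $2k\delta\le r_0$ there. This proves (b).

Finally, $|f-f^1|\le4L_0\delta$ on the unit balls. Lemma~\ref{l:basic}(b) gives $\|\sigma^*-\sigma^\circ\|_\HH^2\le8L_0\delta$ for the BNE $\sigma^*$ of $f$. By \eqref{e:S} and Lemma~\ref{l:core}, both $S_1(\sigma^*)$ and $S_2(\sigma^*)$ are within $3/8$ of $(1+\beta)/2$. Under either hypothesis of (c), \eqref{e:S} shows that the corresponding $S_l(\sigma)$ is within $1/10$ of $S_l(\sigma^*)$. Since $3/8+1/10<1/2$, (c) follows.\qed

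\section{Proof of Lemma~\ref{l:stage}}\label{p:stage}

\emph{Deterministic stage.} Fix $z'\in\Z$ and an array $\lambda'$ with $|\lambda_e'|\le M$. Write $F(w^s)$ for the array $(F_e(w_e^s))_e$, and let $d^s=\lambda^s-\lambda^{s-1}$, so that $d^0=0$. The recorded array $w^s$ need not lie in $\Z$.

Apply \eqref{e:explicit} to each of the $TN^2$ updates of the working copy. The squared distances telescope, because $N\|w-z'\|_N^2$ is the sum of the squared distances of all blocks. Dividing by $2hN^2$ and using $h=1/(\alpha N)$ gives
\begin{equation}\label{e:r1}
\sum_{s=1}^T\langle F(w^s)+\lambda^s,w^s-z'\rangle_N\le\frac\alpha2\|z^0-z'\|_N^2+\frac{2M^2T}{\alpha N}.
\end{equation}
Applying \eqref{e:implicit} to the multiplier updates gives
\begin{equation}\label{e:r2}
\sum_{s=1}^T\langle\lambda'-\lambda^s,w^s-z^s\rangle_N\le\frac{M^2}{2\alpha}-\frac1{2\alpha}\sum_{s=1}^T\|d^s\|_N^2 .
\end{equation}
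Since $2\lambda^{s-1}-\lambda^{s-2}=\lambda^s-(d^s-d^{s-1})$, applying \eqref{e:implicit} to the updates of $z^s$ gives
\[
\sum_{s=1}^T\langle\lambda^s-(d^s-d^{s-1}),z'-z^s\rangle_N
\le\frac\alpha2\Big(\|z^0-z'\|_N^2-\|z^T-z'\|_N^2-\sum_{s=1}^T\|z^s-z^{s-1}\|_N^2\Big).
\]
Summation by parts yields
\[
\sum_{s=1}^T\langle d^s-d^{s-1},z'-z^s\rangle_N=\langle d^T,z'-z^T\rangle_N+\sum_{s=1}^{T-1}\langle d^s,z^{s+1}-z^s\rangle_N .
\]
Bound each product on the right by $\langle d,a\rangle_N\le\frac1{2\alpha}\|d\|_N^2+\frac\alpha2\|a\|_N^2$. Adding the last two displays then gives
\begin{equation}\label{e:r3}
\sum_{s=1}^T\langle\lambda^s,z'-z^s\rangle_N\le\frac\alpha2\|z^0-z'\|_N^2+\frac1{2\alpha}\sum_{s=1}^T\|d^s\|_N^2 .
\end{equation}

Add \eqref{e:r1}--\eqref{e:r3}. All terms in $\lambda^s$ and $d^s$ cancel. With $\bar w=\frac1T\sum_sw^s$ and $\alpha=\nu T/8$, division by $T$ gives
\[
\frac1T\sum_{s=1}^T\langle F(w^s),w^s-z'\rangle_N+\langle\lambda',\bar w-\bar z\rangle_N
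\le\frac\nu8\|z^0-z'\|_N^2+\frac{16M^2}{\nu NT}+\frac{4M^2}{\nu T^2}.
\]
Choose $\lambda_e'$ with $\langle\lambda_e',\bar w_e-\bar z_e\rangle=M|\bar w_e-\bar z_e|$. By \eqref{e:Gamma} and the convexity of $\Gamma_e(\cdot,z_e')$, the left side is at least
\[
\frac1{N^2}\sum_e\big(\Gamma_e(\bar w_e,z_e')+M|\bar w_e-\bar z_e|\big).
\]
This is at least $\Gamma(\bar z,z')$, because $\Gamma_e(\cdot,z_e')$ is $M$-Lipschitz. Since $T\le N$, the claim follows.

\emph{Randomized stage.} Put $S=NT^2$ and $h'=h/N=8/(\nu S)$. Let $G^s\in(\R^{m_1})^N\times(\R^{m_2})^N$ equal $NF_e(z_e^{s-1})$ in the two blocks drawn at step $s$, and zero elsewhere. Then
\[
z^s=\Pi_\Z(z^{s-1}-h'G^s),\qquad\|G^s\|_N^2\le NM^2,\qquad\langle G^s,z\rangle_N=\langle F_e(z_e^{s-1}),z_e\rangle .
\]
Let $\bar G^s$ be the expectation of $G^s$ given the past, and put $\xi^s=\bar G^s-G^s$. By \eqref{e:Gamma}, $\Gamma(z^{s-1},z')\le\langle\bar G^s,z^{s-1}-z'\rangle_N$. Convexity and \eqref{e:explicit} now give
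\begin{align*}
S\,\Gamma(\bar z,z')
&\le\frac{\|z^0-z'\|_N^2}{2h'}+\frac{h'SNM^2}2+\sum_s\langle\xi^s,z^{s-1}-z'\rangle_N\\
&\le\frac{\|z^0-z'\|_N^2}{h'}+\frac{h'SNM^2}2+\sum_s\langle\xi^s,z^{s-1}-z^0\rangle_N+\frac{h'}2\Big\|\sum_s\xi^s\Big\|_N^2 .
\end{align*}
Let $S\delta$ be the sum of the last three terms, which does not depend on $z'$. The $\xi^s$ are martingale differences with $\E\|\xi^s\|_N^2\le NM^2$. Hence $\E\delta\le h'NM^2=8M^2/(\nu T^2)$. Since $1/(h'S)=\nu/8$, the claim follows.\qed

\end{document}
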